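# AREAS AND ROUNDING: A SHORT PROOF OF THE FINITE-SAMPLE GUARANTEE FOR CMQNET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

CMQNet estimates a non-crossing conditional quantile process by adding the integral of a positive network to a median network. Its main theorem bounds the error at interior quantile levels by an approximation term, a tail term and a stochastic term. The original proof inverts the quantile function and then uses Knight's identity, an imported entropy bound, symmetrization and Dudley's integral. We give a short, self-contained proof that needs none of these steps. The excess pinball risk is an area bounded by the graph of the quantile function, and comparing it with two triangles gives both required quadratic bounds. Rounding the network parameters once reduces the stochastic term to a finite maximum. The theorem is recovered in full, under weaker assumptions and with an explicit stochastic constant.

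## 1 INTRODUCTION

Quantile regression (Koenker & Bassett, 1978) estimates conditional quantiles by minimizing the pinball loss. Its neural versions have risk bounds for a single level (Padilla et al., 2022), for finitely many ordered levels (Shen et al., 2025), and for the whole quantile process (Shen et al., 2024). CMQNet (Anonymous, 2026), like the earlier method of Brando et al. (2022), prevents crossing by integrating a positive network over the level. Theorem 1 of Anonymous (2026), restated there as Theorem 5, is an oracle inequality for this estimator.

The original proof, which is the only one we know of, is long for two reasons. First, the assumptions concern the quantile function, while the risk is computed from the distribution function. The assumptions must therefore be transferred by inversion. Second, the stochastic term is treated by chaining, although the complexity in the theorem already contains the $\log n$ that pays for a single discretization. Table 1 compares that proof with ours.

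Table 1: Steps of the two proofs. Numbers in the middle column refer to Anonymous (2026).

| Task | Original proof | This paper |
|---|---|---|
| Pass to the distribution function | Inversion (Lemma 3) | Not needed |
| Bound the excess risk above and below | Knight's identity, small and large errors, tail bound (Lemmas 6 and 8) | One area formula |
| Measure the class | Entropy at all scales, from a cited bound (Lemma 7) | One rounding, proved in full |
| Bound the stochastic term | Symmetrization and Dudley's integral (Theorem 4) | Jensen's inequality |

Our starting point is to compute the excess risk as an integral over the quantile level. The assumptions then bound the integrand directly. The contributions are as follows:

- We obtain the nonnegativity, tail bound, upper bound and lower bound for the excess risk from one identity, with no inversion and no separate treatment of large errors.
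- We prove the whole theorem without invoking any result on neural networks or empirical processes.
- We drop the Hölder smoothness assumption and give the stochastic constant explicitly.

## 2 BACKGROUND

### 2.1 Quantile Regression and Self-Calibration

A self-calibration inequality bounds the distance to the true quantile by the excess risk. The usual derivation integrates the distribution function along the response axis, often through the identity of Knight (1998); see Kengne & Mossa Ockegna (2026) for a recent instance. Steinwart & Christmann (2011) give general inequalities of this kind for bounded responses. They assume lower bounds on the probability mass near the quantile, and their Lemmas 4.2 and 4.3 treat small and large errors separately. Adapting these arguments to CMQNet would still require the inversion step.

The area that we use instead is classical. It is the gap in the inequality of Young (1912), or equivalently in the Fenchel duality between integrated distribution and quantile functions (Ogryczak & Ruszczyński, 2002; Gushchin & Borzykh, 2017). Hoorfar & Qi (2008) bound Young's gap quadratically from derivative bounds. We derive the local form needed here directly from the loss.

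### 2.2 Deep Learning Methods and Discretization

Rounding parameters to obtain a finite class is also classical (Barron, 1994; Shalev-Shwartz & Ben-David, 2014, Chapter 4). For sparse deep networks it underlies the encodings of Bölcskei et al. (2019) and Lemma 5 of Schmidt-Hieber (2020), which the original proof imports. A crude version suffices here, and we prove it. The finite maximum is handled by the exponential-moment method (Hoeffding, 1963; Boucheron et al., 2013, Section 2.5).

From Anonymous (2026) we keep the split into interior and tail levels, the Lipschitz dependence of the predictor on its networks, and the grouping of all levels drawn for one observation. Our contribution is the shorter route through these known ideas.

## 3 METHODOLOGY

### 3.1 Problem Formulation

Let $(X,Y)$ take values in $\mathcal X\times\mathbb R$ with $\mathcal X=[0,1]^p$, and let $h^*(x,\cdot)$ be the quantile function of $Y$ given $X=x$. For a fixed $\tau_0\in(0,1/2)$, put $\mathcal T=[\tau_0,1-\tau_0]$ and $\mathcal T^+=[\tau_0/2,1-\tau_0/2]$.

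**Neural parameterization.** Let $q_B$ on $\mathcal X$ and $q_D$ on $\mathcal X\times[0,1]$ be scalar feedforward ReLU networks. They have at most $L_B$ and $L_D$ hidden layers, widths at most $W_B$ and $W_D$, and at most $S_B$ and $S_D$ nonzero parameters. All weights and biases lie in $[-B_W,B_W]$, where $B_W\ge1$. Write
$$L=\max(L_B,L_D),\qquad W=\max(W_B,W_D),\qquad S=S_B+S_D.$$
For fixed $B_0,A>0$, the output maps are $\chi(u)=\operatorname{clip}(u,-B_0,B_0)$ and $\psi(u)=\exp\{\operatorname{clip}(u,-A,A)\}$. They are Lipschitz with constants $1$ and $e^A$.

**Integral representation.** Divide $[0,1]$ into an even number $K$ of equal cells, and let $\bar t$ be the midpoint of the cell containing $t$. The class $\mathcal F=\mathcal F^{\rm grid}_{{\rm CMQ},K}$ consists of the functions
$$h(x,\tau)=\chi(q_B(x))+\int_{1/2}^{\tau}\psi(q_D(x,\bar t))\,dt. \tag{1}$$
The integrand is constant on each cell, so this is exactly the interpolated cumulative sum in Definition 4 of Anonymous (2026). The path of integration has length at most $1/2$, and hence
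$$\|h\|_\infty\le B_{\rm CMQ}:=B_0+e^A/2.$$

### 3.2 Estimation

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$. Independently of them, draw i.i.d. levels $\tau_{ij}$, $i\le n$, $j\le J$, from any probability measure $\pi$ on $(0,1)$. With $\rho_\tau(v)=\max\{\tau v,(\tau-1)v\}$, the estimator $\widehat h$ is a measurable minimizer over $\mathcal F$ of
$$\frac1{nJ}\sum_{i=1}^n\sum_{j=1}^J\rho_{\tau_{ij}}\big(Y_i-h(X_i,\tau_{ij})\big).$$

### 3.3 Theoretical Guarantees

**Assumption 1 (Quantile increments).** There are constants $0<g_{\min}\le g_{\max}<\infty$ such that, for all $x\in\mathcal X$ and all $u\le v$ in $\mathcal T^+$,
$$g_{\min}(v-u)\le h^*(x,v)-h^*(x,u)\le g_{\max}(v-u).$$

**Assumption 2 (Integrability and boundedness).** $E|Y|<\infty$, and $|h^*|\le B$ on $\mathcal X\times\mathcal T$.

Assumptions 1–3 of Anonymous (2026) imply both, the first by the mean value theorem. We use the same constants as that paper:
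$$\delta_0=\frac{g_{\min}\tau_0}{4},\qquad c_{\mathcal T}=\frac{1}{2g_{\max}}\min\Big\{1,\frac{\delta_0}{B+B_{\rm CMQ}}\Big\},\qquad \mathfrak C_n=(S+1)\{L\log(W+1)+\log(en)\}.$$

**Theorem 1 (Interior oracle inequality; Anonymous, 2026).** *Let Assumptions 1 and 2 hold, and let $h^\circ\in\mathcal F$ satisfy $\epsilon:=\sup_{\mathcal X\times\mathcal T}|h^\circ-h^*|\le\delta_0$. Then*
$$E\int_{\mathcal T}\|\widehat h(\cdot,\tau)-h^*(\cdot,\tau)\|_{L^2(P_X)}^2\,\pi(d\tau)\le\frac1{c_{\mathcal T}}\left[\frac{\epsilon^2}{2g_{\min}}+\pi(\mathcal T^c)\big(B_{\rm CMQ}+E|Y|\big)+C_{\rm stat}\sqrt{\frac{\mathfrak C_n}{n}}\right],$$
*where $C_{\rm stat}=(8\sqrt\beta+2)B_{\rm CMQ}+2$ and $\beta=\log_2\{4B_W(p+2)\}$.*

The constant $C_{\rm stat}$ does not depend on $n$, $K$, $J$, $\pi$, $L$, $W$ or $S$. The complete proof is in Appendix A.

**Remark 1 (Consequences).** Theorem 5 of Anonymous (2026) appends two statements, both of which follow at once. If $\pi$ has a density at least $w_{\min}>0$ almost everywhere on $\mathcal T$, then $\pi(d\tau)$ may be replaced by $d\tau$ at the cost of a factor $1/w_{\min}$. If the comparator has $\epsilon=O(N^{-a})$, the first term is $O(N^{-2a})$. The existence of such comparators for Hölder targets is a separate approximation result (their Theorem 3), which we neither use nor reprove.

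## 4 CONCLUSION

The CMQNet guarantee follows from an area formula, a rounding of the parameters and an exponential moment. Only interior increment bounds on the target are needed to compare risk with squared error. The bound retains the tail term and the square-root stochastic term of the original statement. Faster stochastic rates are known for related estimators (Shen et al., 2025; Kuang et al., 2026), and we have not pursued them here.

## REFERENCES

Anonymous. CMQNet: Continuous and monotone quantile networks. Submission to ICLR 2027, 2026.

A. R. Barron. Approximation and estimation bounds for artificial neural networks. *Machine Learning*, 14:115–133, 1994.

H. Bölcskei, P. Grohs, G. Kutyniok, and P. Petersen. Optimal approximation with sparsely connected deep neural networks. *SIAM Journal on Mathematics of Data Science*, 1(1):8–45, 2019.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

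A. Brando, J. Gimeno, J. A. Rodríguez-Serrano, and J. Vitrià. Deep non-crossing quantiles through the partial derivative. In *AISTATS*, pp. 7902–7914, 2022.

A. A. Gushchin and D. A. Borzykh. Integrated quantile functions: properties and applications. *Modern Stochastics: Theory and Applications*, 4(4):285–314, 2017.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

A. Hoorfar and F. Qi. A new refinement of Young's inequality. *Mathematical Inequalities & Applications*, 11(4):689–692, 2008.

W. Kengne and E. Mossa Ockegna. Adaptive deep nonparametric regression from dependent data under covariate shift. arXiv:2607.20309, 2026.

K. Knight. Limiting distributions for $L_1$ regression estimators under general conditions. *The Annals of Statistics*, 26(2):755–770, 1998.

R. Koenker and G. Bassett. Regression quantiles. *Econometrica*, 46(1):33–50, 1978.

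Q. Kuang, C. Wang, Y. Jiao, and F. Zhou. Distributional off-policy evaluation with deep quantile process regression. arXiv:2604.18143, 2026.

W. Ogryczak and A. Ruszczyński. Dual stochastic dominance and related mean-risk models. *SIAM Journal on Optimization*, 13(1):60–78, 2002.

O. H. M. Padilla, W. Tansey, and Y. Chen. Quantile regression with ReLU networks: Estimators and minimax rates. *Journal of Machine Learning Research*, 23(247):1–42, 2022.

J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. *The Annals of Statistics*, 48(4):1875–1897, 2020.

S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

G. Shen, Y. Jiao, Y. Lin, J. L. Horowitz, and J. Huang. Nonparametric estimation of non-crossing quantile regression process with deep ReQU neural networks. *Journal of Machine Learning Research*, 25(88):1–75, 2024.

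G. Shen, R. Dai, G. Wu, S. Luo, C. Shi, and H. Zhu. Deep distributional learning with non-crossing quantile network. arXiv:2504.08215, 2025.

I. Steinwart and A. Christmann. Estimating conditional quantiles with the help of the pinball loss. *Bernoulli*, 17(1):211–225, 2011.

W. H. Young. On classes of summable functions and their Fourier series. *Proceedings of the Royal Society A*, 87:225–229, 1912.

## 5 APPENDIX A: THEORETICAL ANALYSIS

### 5.1 Setup and Notation

Assumptions 1 and 2 hold throughout. Write $b=B_{\rm CMQ}$ and $v_+=\max(v,0)$. The conditional and integrated excess risks are
$$\Delta_{x,\tau}(c)=E\big[\rho_\tau(Y-c)-\rho_\tau(Y-h^*(x,\tau))\,\big|\,X=x\big],\qquad \mathcal E(h)=\iint\Delta_{x,\tau}(h(x,\tau))\,P_X(dx)\,\pi(d\tau).$$

### 5.2 The Excess Risk as an Area

**Lemma 1 (Area bounds).** *Let $x\in\mathcal X$, $\tau\in(0,1)$, $c\in\mathbb R$ and $d=|c-h^*(x,\tau)|$.*

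(i) *$0\le\Delta_{x,\tau}(c)\le|c|+E[\,|Y|\mid X=x]$.*

(ii) *If $\tau\in\mathcal T$ and $d\le\delta_0$, then $\Delta_{x,\tau}(c)\le d^2/(2g_{\min})$.*

(iii) *If $\tau\in\mathcal T$ and $d\le B+b$, then $\Delta_{x,\tau}(c)\ge c_{\mathcal T}d^2$.*

*Proof.* Put $Q=h^*(x,\cdot)$. Given $X=x$, the response has the law of $Q(U)$ with $U$ uniform on $(0,1)$. Since $Q$ is nondecreasing and $\rho_\tau(v)=(\tau-1)v+v_+=\tau v+(-v)_+$,
$$\rho_\tau(Q(u)-c)-\rho_\tau(Q(u)-Q(\tau))=\begin{cases}(1-\tau)(c-Q(\tau))+(Q(u)-c)_+,&u<\tau,\\ -\tau\,(c-Q(\tau))+(c-Q(u))_+,&u>\tau.\end{cases}$$
On integrating over $u$, the multiples of $c-Q(\tau)$ cancel, leaving
$$\Delta_{x,\tau}(c)=\int_0^\tau(Q(u)-c)_+\,du+\int_\tau^1(c-Q(u))_+\,du. \tag{2}$$
Both integrands lie between $0$ and $|c|+|Q(u)|$, which gives (i).

Now let $\tau\in\mathcal T$. The first integral in Eq. (2) vanishes if $c\ge Q(\tau)$, and the second vanishes otherwise. The remaining integrand is $(d-|Q(u)-Q(\tau)|)_+$, a nonincreasing function $\varphi(t)$ of $t=|u-\tau|$. Assumption 1 places it between two triangles:
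$$(d-g_{\max}t)_+\le\varphi(t)\le(d-g_{\min}t)_+,\qquad 0\le t\le\tau_0/2.$$

In (ii), the upper triangle reaches zero at $t=d/g_{\min}\le\tau_0/2$, so $\varphi$ vanishes from there on. This triangle has area $d^2/(2g_{\min})$.

In (iii), put $r=2c_{\mathcal T}d$. Then $r\le d/g_{\max}$ and $r\le\delta_0/g_{\max}\le\tau_0/2$, so
$$\Delta_{x,\tau}(c)\ge\int_0^r(d-g_{\max}t)\,dt\ge\frac{rd}{2}=c_{\mathcal T}d^2. \qquad\square$$

### 5.3 Rounding the Networks

**Lemma 2 (One rounding).** *There is a finite set $\mathcal G\subset\mathcal F$ with $\log|\mathcal G|\le8\beta\mathfrak C_n$ such that each $h\in\mathcal F$ is uniformly within $(b+1)/n$ of a member of $\mathcal G$.*

*Proof.* Put $V=W+p+2$, $R=2B_WV$ and $m=nR^{L+1}$. Round every parameter $w$ toward zero to a multiple $\tilde w$ of $B_W/m$. This preserves the sparsity and magnitude constraints. Let $\mathcal G$ be the set of functions (1) obtained from rounded networks.

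We claim that a value $z$ in layer $\ell$ of either network, and its counterpart $\tilde z$ after rounding, satisfy
$$|z|\le R^\ell,\qquad|z-\tilde z|\le R^\ell/m.$$
This holds for the inputs ($\ell=0$), and in every layer for the constant $1$ that multiplies a bias. If it holds in layer $\ell$, then
$$|wz|\le B_WR^\ell,\qquad|wz-\tilde w\tilde z|\le|w-\tilde w||z|+|\tilde w||z-\tilde z|\le2B_WR^\ell/m.$$
A neuron sums at most $V$ such products, and ReLU is 1-Lipschitz and fixes zero, so the claim holds in layer $\ell+1$. Each network output therefore moves by at most $R^{L+1}/m=1/n$. By Eq. (1), $h$ moves by at most $(1+e^A/2)/n\le(b+1)/n$.

A member of $\mathcal G$ is determined by the two depths and four integers for each nonzero parameter: its layer, row, column and numerator $m\tilde w/B_W$. (Biases occupy column $0$, and the two lists are padded with zeros to $S_B$ and $S_D$ entries.) All these integers lie in $[-m,m]$, so $|\mathcal G|\le(3m)^{4S+2}$. For $L,W\ge1$ we have $R\le2^{\beta-1}(W+1)\le(W+1)^\beta$, and hence
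$$\log(3m)=\log(3n)+(L+1)\log R\le2\beta\{\log(en)+L\log(W+1)\}.$$
If $L$ or $W$ is zero, both networks are affine. We may then take $L=0$ and $W=1$, and the last display still holds. Multiplying it by $4S+2$ proves the lemma. $\square$

### 5.4 Estimation Error

*Proof of Theorem 1.* For $h\in\mathcal F$ define
$$\xi_i(h)=\frac1J\sum_{j=1}^J\big[\rho_{\tau_{ij}}(Y_i-h(X_i,\tau_{ij}))-\rho_{\tau_{ij}}(Y_i)\big],\qquad Z(h)=\mathcal E(h)-\mathcal E(0)-\frac1n\sum_{i=1}^n\xi_i(h).$$
Both excess risks are finite by Lemma 1(i). For fixed $h$, the $\xi_i(h)$ are i.i.d. with mean $\mathcal E(h)-\mathcal E(0)$, so $EZ(h)=0$. Since $\rho_\tau$ is 1-Lipschitz, $|\xi_i(h)|\le b$ and $|Z(h)-Z(h')|\le2\|h-h'\|_\infty$. The estimator minimizes $\sum_i\xi_i(h)$, so Lemma 2 gives
$$\mathcal E(\widehat h)-\mathcal E(h^\circ)\le Z(\widehat h)-Z(h^\circ)\le\max_{h\in\mathcal G}Z(h)+\frac{2(b+1)}n-Z(h^\circ). \tag{3}$$

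If $\zeta$ is centered and $|\zeta|\le2b$, bounding the exponential by its chord gives $Ee^{s\zeta}\le\cosh(2bs)\le e^{2b^2s^2}$. By independence, $Ee^{\lambda Z(h)}\le e^{2b^2\lambda^2/n}$. Jensen's inequality with $\lambda=2\sqrt{\beta n\mathfrak C_n}/b$ now yields
$$E\max_{h\in\mathcal G}Z(h)\le\frac1\lambda\log\sum_{h\in\mathcal G}Ee^{\lambda Z(h)}\le\frac{8\beta\mathfrak C_n}{\lambda}+\frac{2b^2\lambda}{n}=8b\sqrt{\frac{\beta\mathfrak C_n}{n}}.$$
Taking expectations in Eq. (3) and using $1/n\le\sqrt{\mathfrak C_n/n}$, we obtain
$$E\,\mathcal E(\widehat h)\le\mathcal E(h^\circ)+C_{\rm stat}\sqrt{\mathfrak C_n/n}. \tag{4}$$

Finally, integrate Lemma 1 against $P_X\otimes\pi$, using (i) on $\mathcal T^c$. On $\mathcal T$, use (iii) for $\widehat h$, which satisfies $|\widehat h-h^*|\le B+b$, and use (ii) for $h^\circ$. This gives
$$c_{\mathcal T}\int_{\mathcal T}\|\widehat h(\cdot,\tau)-h^*(\cdot,\tau)\|_{L^2(P_X)}^2\,\pi(d\tau)\le\mathcal E(\widehat h),\qquad\mathcal E(h^\circ)\le\frac{\epsilon^2}{2g_{\min}}+\pi(\mathcal T^c)(b+E|Y|).$$
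Substituting both bounds into Eq. (4) proves the theorem. $\square$
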